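# Minimizing $L_1$ Distance over Histogram Bin Shapes: A Sharp Dimension-Free Bound for Homogeneous Partitions

Claude

*Autonomous unpublished manuscript*

We ask how far the asymptotic $L_1$ error of a $d$-variate histogram can be lowered by giving up cubical bins. The density is assumed smooth, with a finite moment of order greater than $d$. Competing partitions may have bins of any shapes and sizes, and may depend on the density and the sample size, but must be spatially homogeneous. We prove that cubes, after the best linear change of coordinates, come within a factor $e\sqrt{2/(3\pi)}\approx1.2522$ of every such partition. No smaller constant is valid in all dimensions. For the lattice bins which are best under squared error, the worst-case factor tends to $2\sqrt e/\pi\approx1.0496$ as $d\to\infty$. We also show that when $d\ge2$, no lattice bin shape is $L_1$-optimal for all densities.

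*Key words and phrases:* bin shape, Brascamp–Lieb inequality, histogram estimator, $L_1$ distance, lattice tiling, lower bound.

## 1. Introduction

Hall and Wand [8] replaced the $L_1$ bounds of Devroye and Györfi [5] by exact first-order formulae, and minimized these over the smoothing parameter. For kernel estimators they also settled the question of shape: the best nonnegative kernel is the same for every smooth density and every $L_q$ metric. The corresponding feature of a histogram is the shape of its bins, which in their Example 2.3 is a cube. Their argument for kernels does not carry over. A change of kernel only rescales the bias, whereas a change of bin alters the whole distribution of the bias, and $L_1$ distance is sensitive to that distribution. In this paper we determine how much can be gained by optimizing the bin.

Our results hold under the smoothness and moment conditions stated at the end of this section, and may be summarized in three parts.

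(i) We give an asymptotic lower bound for the risk which is uniform over all spatially homogeneous partitions, periodic or random. For every density, some lattice tiling attains the bound to within a factor $1+O(1/d)$ (Section 2).

(ii) The best linear image of the cube exceeds this bound by a factor less than $e\sqrt{2/(3\pi)}$, whatever the density and the dimension. Normal mixtures approach this factor as $d\to\infty$. For $L_2$-optimal lattice bins the worst-case factor converges to $2\sqrt e/\pi$. We find both constants for all $L_q$ metrics with $1\le q\le2$ (Section 3).

(iii) When $1\le q<2$ and $d\ge2$, no lattice bin is optimal for all densities, even up to linear maps. For some Normal mixtures a nonconvex bin beats all convex ones. In the plane, under $L_1$ loss, squares can beat regular hexagons (Section 4).

The proofs are collected in Section 5. The closest statistical work known to us is that of Scott [17], who compared bivariate bins under $L_2$ loss and found a small advantage for hexagons. Under that loss the density drops out of the comparison, and one is left with the lattice quantizer problem [3]. There the cube's limiting loss, a factor $\pi e/6$ in squared error, is classical [6, 20]. Recent advances on that problem [11, 12] concern Euclidean distance in dimensions three and four. For a given norm, the comparison of a quantizer cell with a ball appears in [19].

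Our criterion varies with the density and is not a norm, because bias and sampling noise lie inside the same absolute value. If the noise is deleted, the lower bound behind (ii) is essentially Ball's theorem [1] on volume ratios of subspaces of $L_q$. We follow his plan of combining a position of Lewis type [10] with the Brascamp–Lieb inequality, and use the entropy power inequality to accommodate the noise. The random lattice estimate behind (i) is taken from Ordentlich [14]. That non-Euclidean norms can have nonconvex Voronoi cells goes back to Mann [13].

Three restrictions should be kept in mind. As in [8], smoothing is not allowed to depend on location. All partitions, cubical or not, are optimized with knowledge of the density. Finally, we let $n\to\infty$ with $d$ fixed, and only then let $d$ grow; our constants are not claimed to be sharp in any fixed dimension.

Throughout, $1\le q\le2$. The data $X_1,\dots,X_n$ are independent with density $f$ on $\mathbb R^d$, and $\mu_n$ is their empirical measure. **We always assume that $\nabla f$ exists and is bounded, uniformly continuous and integrable, and that $E|X_1|^{d+\epsilon}<\infty$ for some $\epsilon>0$.** Such an $f$ is bounded, and every finite mixture of nonsingular Normal densities qualifies. We write $|C|$ for volume, $|y|$ for Euclidean length, and $\|\cdot\|_q$ for the norm of $L_q(\mathbb R^d)$. The variable $Z$ is standard Normal and independent of everything else. We put $\zeta_q=(E|Z|^q)^{1/q}$ and $\delta=n^{-1/(d+2)}$.

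## 2. Asymptotic Minimization over Partitions

Let $\Pi$ be a random partition of $\mathbb R^d$, independent of the data, into Borel sets of finite positive volume. If $\Pi(x)$ is the bin containing $x$, the histogram and its risk are
$$\hat f(x)=\frac{\mu_n\{\Pi(x)\}}{|\Pi(x)|},\qquad J(\Pi)=\Big(E\int|\hat f-f|^q\Big)^{1/q}.$$
Call $\Pi$ *homogeneous* if there are a random set $C$ and a point $Y$, uniform on $C$ given $C$, such that $\Pi(x)$ is distributed as $x-Y+C$ for every $x$. Random sets are taken to be jointly measurable.

Any periodic partition becomes homogeneous when its origin is chosen uniformly at random: take $C$ to be a bin drawn with probability proportional to volume. Stationary random tessellations are also homogeneous [16, Chap. 10]. Bins need not be congruent, connected or bounded. We write $J_n^*$ for the infimum of $J(\Pi)$ over all homogeneous partitions.

A *tile* is a bounded Borel set whose translates by some lattice partition $\mathbb R^d$, up to null sets. For a tile $T$, let $J_n(T)$ be the infimum, over invertible matrices $A$, of the risk of the tiling by $AT$ with uniformly random origin. Thus size, orientation and linear distortion are all optimized.

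Define
$$F_v(y)=\int E\big|\langle\nabla f(x),y\rangle+\{f(x)/v\}^{1/2}Z\big|^q\,dx,\qquad v>0,\ y\in\mathbb R^d.$$
For a bounded set $C$ of positive volume, with $Y$ uniform on $C$, put
$$\lambda(C)=\{EF_{|C|}(Y-EY)\}^{1/q}.$$
We shall need three infima:
$$\lambda_T=\inf_A\lambda(AT),\qquad \lambda_{\rm lat}=\inf_{\text{tiles }T}\lambda(T),\qquad \lambda_0=\inf_C\lambda(C).$$
In the last of these, $C$ is not required to be a tile.

**Theorem 2.1.** *For each tile $T$ we have $J_n(T)/\delta\to\lambda_T$ as $n\to\infty$. Moreover,*
$$0<\lambda_0\le\liminf_{n\to\infty}J_n^*/\delta\le\limsup_{n\to\infty}J_n^*/\delta\le\lambda_{\rm lat},\tag{2.1}$$
*and if $d>q$ then*
$$\lambda_{\rm lat}^q\le\Big(1+\frac qd\Big)\frac{\pi q/d}{\sin(\pi q/d)}\,\lambda_0^q.\tag{2.2}$$

The factor in (2.2) does not involve $f$. In high dimensions, therefore, irregular partitions can improve on lattices only by a factor close to one.

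**Example 2.1.** *Cubes.* Let $Q=[-\frac12,\frac12)^d$ and $q=1$. Then $\lambda(u^{2/d}Q)$ is the function of $u$ minimized in [8, Example 2.3], so randomizing the origin has not altered the criterion. For $d\ge2$ we must allow linear maps if cubes are to be competitive. Otherwise stretching the data along one axis would make them arbitrarily inefficient.

**Example 2.2.** *Squared error.* Let
$$G(T)=(\det\operatorname{cov}Y)^{1/d}\big/|T|^{2/d},$$
with $Y$ uniform on $T$. This is an affine invariant, and $G(Q)=1/12$. When $q=2$ we have $\lambda(C)^2=\operatorname{tr}(M\operatorname{cov}Y)+|C|^{-1}$, where $M=\int\nabla f\,\nabla f^{\mathsf T}$. Hence $\lambda_T$ is $G(T)^{d/(2d+4)}$ times a factor not depending on $T$, and all densities rank the tiles in the same order.

The infimum of $G$ over tiles tends to $1/(2\pi e)$ as $d\to\infty$ [20]. Call a sequence of tiles $T_d\subset\mathbb R^d$ *round* if $G(T_d)\to1/(2\pi e)$. Any sequence of $L_2$-optimal tiles is round.

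**Example 2.3.** *The best tile for a given lattice.* Let $F$ be even and continuous, with $F(y)\to\infty$ as $|y|\to\infty$. Suppose that each *bisector* $\{y:F(y)=F(y-z)\}$, $z\ne0$, is a null set. For a lattice $L$, the cell
$$V(L,F)=\{y:F(y)\le F(y-z)\text{ for all }z\in L\}$$
is a closed symmetric tile. It selects from each coset of $L$ the point where $F$ is least. So, up to null sets, it is the unique minimizer of $\int_TF$ among tiles $T$ for $L$.

The function $F_v$ qualifies: by Lemma 5.1 it is strictly convex, so each bisector meets each line parallel to $z$ at most once. If $L$ has covolume $v$, then $V(L,F_v)$ is the tile for $L$ with least $\lambda$. It is unique up to translation and null sets.

## 3. Sharp Bounds on the Gain from Bin Shape

Define
$$m_q=\frac1{2\Gamma(1+1/q)(qe)^{1/q}},\qquad \alpha_q=\frac{\zeta_q}{m_q\sqrt{2\pi e}},\qquad \kappa_q=\frac{\zeta_q}{m_q\sqrt{12}}=\alpha_q\sqrt{\frac{\pi e}6}.$$
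In particular, $\alpha_1=2\sqrt e/\pi$ and $\kappa_1=e\sqrt{2/(3\pi)}$.

**Theorem 3.1** ($d\ge1$). *For every $f$ and every tile $T$,*
$$\lambda_T\le\alpha_q\Big\{2\pi e\,G(T)\,\frac{2d}{2d-1}\Big\}^{d/(2d+4)}\lambda_0.\tag{3.1}$$
*For the cube this gives*
$$\limsup_{n\to\infty}J_n(Q)/J_n^*\le\lambda_Q/\lambda_0<\kappa_q.\tag{3.2}$$

Neither constant can be lowered, even if the competitors are confined to lattice tilings.

**Theorem 3.2.** *For each $q\in[1,2]$ there are densities $f_d$ on $\mathbb R^d$, each a mixture of $d+1$ centred Normal densities, for which*
$$\lambda_Q/\lambda_{\rm lat}\to\kappa_q\qquad\text{and}\qquad\lambda_{T_d}/\lambda_{\rm lat}\to\alpha_q$$
*as $d\to\infty$. The second limit holds for every round sequence $T_d$.*

Together with Theorem 2.1, these results show that
$$\sup_d\,\sup_f\,\limsup_{n\to\infty}\frac{J_n(Q)}{J_n^*}=\kappa_q,\qquad \lim_{d\to\infty}\sup_f\,\limsup_{n\to\infty}\frac{J_n(T_d)}{J_n^*}=\alpha_q.$$
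Both identities remain true with $\liminf_n$ in place of $\limsup_n$.

TABLE 3.1. *Sharp factors for cubes and for round tiles.*

| $q$ | $\kappa_q$ | $\alpha_q$ |
|---|---|---|
| 1 | 1.2522 | 1.0496 |
| 1.5 | 1.2030 | 1.0084 |
| 2 | 1.1930 | 1 |

A factor $c$ in asymptotic risk corresponds to a factor $c^{d+2}$ in sample size. For the densities of Theorem 3.2 with $q=1$, cubes need $\{\kappa_1+o(1)\}^d$ times as many observations as well-chosen lattice bins to reach the same small $L_1$ error. The $L_2$-optimal bins need $\{\alpha_1+o(1)\}^d$ times as many. Hall and Wand found $L_1$- and $L_2$-optimal windows almost interchangeable in their univariate examples. For bin shapes, the cost in observations of using the wrong metric can be exponential in the dimension.

## 4. Dependence of the Best Bin on the Density

One might hope for a single tile which plays the part of the Bartlett–Epanechnikov kernel. By Example 2.2 the choice of tile is independent of $f$ when $q=2$. For smaller $q$ it is not.

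**Theorem 4.1** ($d\ge2$, $1\le q<2$). *(a) If $f$ is standard Normal, then $\lambda_{\rm lat}$ is the infimum of $\lambda$ over convex tiles, and any tile with $\lambda_T=\lambda_{\rm lat}$ is convex up to a null set.*

*(b) There is a finite Normal mixture for which the infimum of $\lambda$ over convex tiles is strictly greater than $\lambda_{\rm lat}$.*

*Consequently no tile satisfies $\lambda_T=\lambda_{\rm lat}$ for both densities.*

In the plane the convex tiles are the parallelograms and the centrally symmetric hexagons. Under $L_1$ loss none of them is dominated by a tile of another shape.

**Theorem 4.2** ($d=2$, $q=1$). *Let $P$ be a convex tile, and let $T$ be a tile which is not, up to a null set, an affine image of $P$. Then $\lambda_P<\lambda_T$ for some mixture of at most four Normal densities.*

Taking $P$ to be a square and $T$ a regular hexagon reverses the ordering that holds for every density under squared error.

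## 5. Proofs

We write $c,c_1,c_2$ for positive constants, whose values may change from one argument to the next. Put $N(y)=\|\langle\nabla f,y\rangle\|_q$ and $s=\zeta_q\|f^{1/2}\|_q$.

**Lemma 5.1.** *The function $N$ is a norm, and $s<\infty$. The function $F_v$ is even and strictly convex, and*
$$\max\{N(y),sv^{-1/2}\}\le F_v(y)^{1/q}\le N(y)+sv^{-1/2},\tag{5.1}$$
$$F_v(ty)\le t^qF_v(y)\qquad(t\ge1).\tag{5.2}$$

*Proof.* A density cannot be constant along all lines in one direction, so $N$ is a norm. The moment condition and the Cauchy–Schwarz inequality give $\int f^{1/2}<\infty$. Since $f$ is bounded, $s<\infty$.

The function $E|a+\sigma Z|^q$ is even and convex in each of $a$ and $\sigma$, hence nondecreasing in $|a|$ and $|\sigma|$. This gives (5.2) and the left side of (5.1). The right side is Minkowski's inequality. For $\sigma>0$ the same function is strictly convex in $a$. As $f>0$ wherever $\nabla f\ne0$, and $N$ is a norm, $F_v$ is strictly convex. ∎

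For each $w>0$ there is thus a unique level $\ell_v(w)$ such that $S_v(w)=\{F_v\le\ell_v(w)\}$ has volume $w$. The function $\ell_v$ is continuous and increasing.

**Lemma 5.2.** *If $Y$ has a density bounded by $1/v$, and $r$ is any measurable function, then*
$$\int E\big|\langle\nabla f,Y\rangle-r+(f/v)^{1/2}Z\big|^q\ge\int_0^1\ell_v(vu)\,du=\lambda\{S_v(v)\}^q.$$
*In particular, $\lambda_0=\inf_v\lambda\{S_v(v)\}$.*

*Proof.* Let $F^r(y)$ be the left side with $Y$ replaced by a fixed $y$. It is convex in $y$. Evenness and convexity of $a\mapsto E|a+\sigma Z|^q$ give
$$F_v\{(y-y')/2\}\le\{F^r(y)+F^r(y')\}/2.$$
So the convex set $K=\{F^r\le\ell_v(vu)\}$ satisfies $(K-K)/2\subseteq S_v(vu)$. By the Brunn–Minkowski inequality, $|K|\le vu$. Hence $P\{F^r(Y)\le\ell_v(vu)\}\le u$ for $0<u<1$, which proves the inequality. The equality holds because $S_v(v)$ is symmetric, and so has centroid zero. For the last assertion take $Y$ uniform on $C$ and $r=\langle\nabla f,EY\rangle$. ∎

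### Proof of Theorem 2.1

For a set $C$ of finite positive volume, with $Y$ uniform on $C$, put
$$\rho_n(C)^q=\int E\Big|\frac{\mu_n(x+C)}{|C|}-f(x+Y)\Big|^q\,dx.$$
This is unchanged when $C$ is translated. For a homogeneous partition, the substitution $x\mapsto x+Y$ gives $J(\Pi)^q=E\rho_n(C)^q$. Therefore
$$J_n^*\ge\inf_C\rho_n(C),\qquad J_n(T)=\inf_A\rho_n(AT).$$

Given sets $C_n$, let $Y_n$ be uniform on $C_n$ and write
$$v_n=|C_n|/\delta^d,\qquad \bar f_n(x)=Ef(x+Y_n),\qquad \xi_n(x)=\delta^{-1}\Big\{\frac{\mu_n(x+C_n)}{|C_n|}-\bar f_n(x)\Big\}.$$
The count $n\mu_n(x+C_n)$ is Binomial with mean $v_n\delta^{-2}\bar f_n(x)$. Hence $E\xi_n(x)^2\le\bar f_n(x)/v_n$. If $v_n\to v\in(0,\infty)$ and $\bar f_n(x)\to f(x)$, then
$$\xi_n(x)\to\{f(x)/v\}^{1/2}Z\tag{5.3}$$
in distribution, and the second moments converge.

(i) *Upper bounds.* Let $C$ be bounded, with centroid zero and volume $v$, and take $C_n=\delta C$. Since $\nabla f\in L_q$,
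$$\delta^{-1}\{\bar f_n-f(\cdot+\delta y)\}\to-\langle\nabla f,y\rangle$$
in $L_q$, uniformly for $y\in C$. So $\rho_n(\delta C)/\delta$ differs by $o(1)$ from
$$\Big\{\int E|\xi_n-\langle\nabla f,Y\rangle|^q\Big\}^{1/q}.$$
The integrand is bounded, and converges pointwise by (5.3). Its tails are uniformly small, because
$$\int_{|x|>R}\bar f_n^{\,q/2}\le c\Big\{\int\bar f_n(x)(1+|x|)^{d+\epsilon}dx\Big\}^{1/2}\Big\{\int_{|x|>R}(1+|x|)^{-d-\epsilon}dx\Big\}^{1/2}.$$
Thus $\rho_n(\delta C)/\delta\to\lambda(C)$. This proves $\limsup J_n(T)/\delta\le\lambda_T$ and the last inequality in (2.1).

(ii) *Lower bound for arbitrary bins.* By (5.1), $\lambda(C)\ge\max(c|C|^{1/d},s|C|^{-1/2})$, so $\lambda_0>0$. It now suffices to take any sets $C_n$ such that $\rho_n(C_n)/\delta$ has a finite limit along a subsequence, and to show that this limit is at least $\lambda_0$. We work along that subsequence.

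First,
$$\|f(\cdot+y)-f\|_q\ge c\min(|y|,1)\qquad\text{for all }y.$$
Indeed, the left side is $N(y)+o(|y|)$ near zero, is continuous and positive elsewhere, and tends to $2^{1/q}\|f\|_q$ at infinity. If $Y_n'$ is an independent copy of $Y_n$, the triangle inequality gives
$$E\|f(\cdot+Y_n)-f(\cdot+Y_n')\|_q^q\le\{2\rho_n(C_n)\}^q.$$
It follows that
$$E\min(|Y_n-Y_n'|,1)=O(\delta).\tag{5.4}$$

After translating $C_n$ we may suppose that $E\min(|Y_n|,1)=O(\delta)$. Then $Y_n/\delta$ is tight. Its density is at most $1/v_n$, so $v_n$ is bounded.

The functions $r_n=(\bar f_n-f)/\delta$ are uniformly bounded, because $f$ is bounded and Lipschitz. They are also equicontinuous. To see this, let $\omega$ be a common modulus of continuity for $2f$ and $\nabla f$, and note that
$$|f(x+y)-f(x)-f(x'+y)+f(x')|\le\omega(|x-x'|)\min(|y|,1).$$
Passing to a further subsequence, we have $v_n\to v$, $r_n\to r$ pointwise, and $Y_n/\delta\to Y$ in distribution.

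We claim that $v>0$. A centred Binomial variable $B$ with variance $\sigma^2$ has $EB^4\le3\sigma^4+\sigma^2$. Hölder's inequality then gives $E|B|\ge\frac12\min(\sigma,\sigma^2)$. So, for large $n$ and every real $a$,
$$E|\xi_n(x)+a|\ge\tfrac12E|\xi_n(x)|\ge c\min\big[\{\bar f_n(x)/v_n\}^{1/2},\ \bar f_n(x)/\delta\big].$$
If $v=0$, this diverges wherever $f(x)>0$. Fatou's lemma would then contradict $\rho_n(C_n)=O(\delta)$.

Thus $v>0$, and $Y$ has a density bounded by $1/v$. By (5.3) and Fatou's lemma,
$$\lim\{\rho_n(C_n)/\delta\}^q\ge\int E\big|(f/v)^{1/2}Z+r-\langle\nabla f,Y\rangle\big|^q.\tag{5.5}$$
Lemma 5.2 shows that the right side is at least $\lambda_0^q$.

(iii) *Lower bound for a given tile.* Apply (ii) with $C_n=A_nT$, where $T$ has centroid zero. Now (5.4) forces $A_n/\delta$ to be bounded, so no translation is needed. Along a subsequence $A_n/\delta\to A$, and $A$ is invertible because $v>0$. In (5.5) we have $r=0$ and $Y$ uniform on $AT$. The right side is therefore $\lambda(AT)^q\ge\lambda_T^q$.

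(iv) *Proof of (2.2).* We use Siegel's mean value theorem [18]: for $d\ge2$ there is a random lattice $L$ of covolume $v$ such that the expected number of nonzero lattice points in any Borel set $S$ is $|S|/v$.

Given $L$, let $Y$ be uniform on $V(L,F_v)$. The event $F_v(Y)\le\ell_v(w)$ occurs exactly when $Y+L$ meets $S=S_v(w)$. Its conditional probability is
$$\frac1v\int_S\frac{dy}{1+\#\{z\in L\setminus\{0\}:y+z\in S\}}.$$
As in [14], Jensen's inequality shows that the unconditional probability is at least $w/(v+w)$. Therefore
$$E\lambda\{V(L,F_v)\}^q\le\int_0^1\ell_v\Big(\frac{vu}{1-u}\Big)du.$$

Put $a=q/d<1$. For $t\ge1$ the set $t^{1/d}S_v(w)$ has volume $tw$, so (5.2) gives $\ell_v(tw)\le t^a\ell_v(w)$. Thus the last integral is at most $\int_0^1(1-u)^{-a}\ell_v(vu)\,du$, and $u^{-a}\ell_v(vu)$ is nonincreasing in $u$. Apply Chebyshev's inequality for oppositely ordered functions, under the probability measure $(1+a)u^a\,du$, to obtain
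$$\int_0^1(1-u)^{-a}\ell_v(vu)\,du\le(1+a)\int_0^1\Big(\frac u{1-u}\Big)^adu\,\int_0^1\ell_v(vu)\,du.$$
The first integral on the right equals $\pi a/\sin\pi a$. Taking the infimum over $v$ and using Lemma 5.2 gives (2.2). ∎

### Proof of Theorem 3.1

Write $H$ for differential entropy. We need three known inequalities.

**Lemma 5.3.** *Provided the entropies are finite:*

*(a) a real variable $W$ satisfies $(E|W|^q)^{1/q}\ge m_qe^{H(W)}$;*

*(b) $e^{2H(W+\sigma Z)}\ge e^{2H(W)}+2\pi e\sigma^2$;*

*(c) if $Y$ is uniform on a bounded subset of $\mathbb R^d$, and $\nu$ is a probability measure on the unit sphere with $\int uu^{\mathsf T}d\nu=I/d$, then*
$$H(Y)\le d\int H(\langle u,Y\rangle)\,d\nu(u).$$

*Proof.* Part (a) expresses the fact that densities proportional to $\exp(-c|w|^q)$ maximize entropy for a given $q$th absolute moment. Part (b) is the entropy power inequality. See [4] for both.

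Part (c) is the entropic form [2] of the following Brascamp–Lieb inequality [1, Lemma 5]. If unit vectors $u_i$ and weights $c_i>0$ satisfy $\sum c_iu_iu_i^{\mathsf T}=I$, then $\int\prod_ip_i(\langle u_i,y\rangle)^{c_i}dy\le1$ for all univariate densities $p_i$.

Take $p_i$ to be the density of $\langle u_i,Y\rangle$. Nonnegativity of relative entropy gives $H(Y)\le\sum c_iH(\langle u_i,Y\rangle)$, which is (c) for finitely supported $\nu$. In general, the map $u\mapsto(uu^{\mathsf T},H(\langle u,Y\rangle))$ is bounded and takes values in a finite-dimensional space. Its $\nu$-mean is therefore a finite convex combination of its values, and the finite case applies. ∎

We compare both sides of (3.1) with
$$\mathcal I(a,b)=\inf_A\Big\|\Big(a|A^{\mathsf T}\nabla f|^2+\frac{bf}{|\det A|}\Big)^{1/2}\Big\|_q,\qquad a,b>0.$$
Replacing $A$ by $(b/a)^{1/(d+2)}A$ shows that
$$\mathcal I(a,b)=a^{d/(2d+4)}\,b^{1/(d+2)}\,\mathcal I(1,1).\tag{5.6}$$

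(i) *A lower bound for $\lambda_0$.* Let $C$ be bounded with volume $v$, and put $\tau=2\pi e/v$. Choose $A$ to minimize
$$\Psi(A)=\int(|A^{\mathsf T}\nabla f|^2+\tau f)^{q/2}$$
subject to $|\det A|=v$. A minimizer exists, because $\Psi$ is continuous and $\Psi(A)\ge N(Ay)^q$ for all unit vectors $y$. Put
$$g=A^{\mathsf T}\nabla f,\qquad u=g/|g|,\qquad w=|g|^2(|g|^2+\tau f)^{q/2-1}.$$
Where $g=0$, take $w=0$ and let $u$ be a fixed unit vector. Since $w\le|g|^q$, we have $0<\int w<\infty$.

For any symmetric matrix $B$ of trace zero, the derivative of $\Psi(Ae^{tB})$ vanishes at $t=0$. That is, $\int w\langle u,Bu\rangle=0$. Differentiation under the integral is justified by domination by a multiple of $|g|^q$. Hence $\int w\,uu^{\mathsf T}$ is a multiple of the identity.

Let $Y$ be uniform on $C$, and put $Y'=A^{-1}(Y-EY)$. This vector is uniform on a set of volume one, so $H(Y')=0$. Write $H_u=H(\langle u,Y'\rangle)$. Lemma 5.3(c) gives
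$$\int w(x)H_{u(x)}\,dx\ge0.\tag{5.7}$$
At each $x$, parts (a) and (b) of the lemma give
$$\begin{aligned}E|\langle g,Y'\rangle+(f/v)^{1/2}Z|^q&\ge m_q^q\,(|g|^2e^{2H_u}+\tau f)^{q/2}\\&\ge m_q^q\,\{(|g|^2+\tau f)^{q/2}+qwH_u\}.\end{aligned}$$
The second line is the tangent at $t=0$ to the convex function $t\mapsto(|g|^2e^{2t}+\tau f)^{q/2}$. Integrating and using (5.7), we get $\lambda(C)^q\ge m_q^q\Psi(A)$. Since $\tau=2\pi e/|\det A|$, it follows that
$$\lambda_0\ge m_q\,\mathcal I(1,2\pi e).\tag{5.8}$$

(ii) *An upper bound for $\lambda_T$.* After an affine map we may assume that $T$ has volume one, and that $Y$, uniform on $T$, has mean zero and covariance $G(T)I$.

Let $\chi$ be the length of an independent standard Normal $d$-vector, and put $a_d=E\chi$. Then
$$a_d^2\ge d-\tfrac12.\tag{5.9}$$
Indeed, $a_{d+2}/a_d=(d+1)/d$ and $(d+1)^2(d-\frac12)<d^2(d+\frac32)$. So $a_d^2/(d-\frac12)$ decreases along $d,d+2,\dots$, and its limit is one.

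Let $O$ be a uniformly distributed orthogonal matrix. Then $OY$ is distributed as $|Y|\Theta$, where $\Theta$ is uniform on the sphere and independent of $|Y|$. The vector $\chi\Theta$ is standard Normal. For any vector $g$ and any $\sigma\ge0$,
$$\begin{aligned}E|\langle g,OY\rangle+\sigma Z|^q&\le E\big|a_d^{-1}|Y|\langle g,\chi\Theta\rangle+\sigma Z\big|^q\\&=\zeta_q^q\,E\big(a_d^{-2}|Y|^2|g|^2+\sigma^2\big)^{q/2}\\&\le\zeta_q^q\Big\{\frac{2d}{2d-1}G(T)|g|^2+\sigma^2\Big\}^{q/2}.\end{aligned}$$
The first step is Jensen's inequality in $\chi$. The last uses $q\le2$, the identity $E|Y|^2=dG(T)$, and (5.9).

Take $g=A^{\mathsf T}\nabla f(x)$ and $\sigma^2=f(x)/|\det A|$, and integrate over $x$. The left side becomes $E\lambda(AOT)^q$, which is at least $\lambda_T^q$. Minimizing over $A$ gives
$$\lambda_T\le\zeta_q\,\mathcal I\Big(\frac{2d}{2d-1}G(T),\,1\Big).\tag{5.10}$$

(iii) *Conclusion.* Inequality (3.1) follows from (5.6), (5.8) and (5.10). For the cube, Bernoulli's inequality gives $\{2d/(2d-1)\}^d\le2$. Hence
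$$\lambda_Q/\lambda_0\le\kappa_q\big\{2/(\pi e/6)^2\big\}^{1/(2d+4)}<\kappa_q,$$
because $(\pi e/6)^2=2.025\ldots>2$. The first inequality in (3.2) comes from Theorem 2.1. ∎

### Proof of Theorem 3.2

All our examples come from the next lemma. It constructs densities for which the bias and the noise are concentrated in different parts of the sample space. Given a norm $N_0$, and $Y$ uniform on $C$, write
$$b(C)=\{EN_0(Y-EY)^q\}^{1/q}.$$

**Lemma 5.4** ($d\ge2$). *Let $N_0(y)=(\sum_{j=1}^k|\langle a_j,y\rangle|^q)^{1/q}$, where the vectors $a_j$ span $\mathbb R^d$ and no two are parallel. For each $\eta>0$ there are a mixture $f$ of $k+1$ centred Normal densities and a constant $c>0$ such that*
$$1-\eta\le\frac{\inf_{h>0}\lambda(hC)}{c\,b(C)^{d/(d+2)}}\le1+\eta$$
*for all bounded sets $C$ of volume one.*

*Proof.* Let $\phi_d$ be the $d$-variate standard Normal density. Put $u_j=a_j/|a_j|$ and $p_j=|a_j|/(2\sum_i|a_i|)$, and let $x^{(j)}$ be the projection of $x$ on $u_j^\perp$. For small $t>0$ take
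$$f(x)=\tfrac12\phi_d(x)+\sum_{j=1}^kp_j\,t^{-1}\phi_1(\langle u_j,x\rangle/t)\,\phi_{d-1}(x^{(j)}).$$
Let $D_j=\{x:|\langle u_j,x\rangle|<t^{1/2}\}$ and $D=\bigcup D_j$.

As $t\to0$, the function $t^{2-1/q}\nabla f$ differs by $o(1)$ in $L_q$ from $\sum p_ju_jg_j$, where
$$g_j(x)=t^{-1/q}\phi_1'(\langle u_j,x\rangle/t)\,\phi_{d-1}(x^{(j)}).$$
The total mass of $|g_j|^q$ depends on neither $j$ nor $t$. Its mass outside $D_j$ tends to zero. So does its mass on $D_i$ for $i\ne j$, since $u_i$ is not parallel to $u_j$. Thus, uniformly in $|y|=1$,
$$t^{2q-1}\int_D|\langle\nabla f,y\rangle|^q\to c_1N_0(y)^q,\qquad t^{2q-1}\int_{D^c}|\langle\nabla f,y\rangle|^q\to0.$$

Suppose $q<2$. The $(q/2)$th power of each thin component has integral $O(t^{1-q/2})$. Therefore
$$\int_Df^{q/2}\to0,\qquad\int_{D^c}f^{q/2}\to\int(\phi_d/2)^{q/2}.$$
By Minkowski's inequality we may delete the noise on $D$ and the bias on $D^c$. This gives
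$$F_v(y)=\{1+o(1)\}\{c_1t^{1-2q}N_0(y)^q+c_2v^{-q/2}\}$$
uniformly in $y$ and $v$. The same holds when $q=2$, since then $F_v=N^2+v^{-1}$.

Consequently
$$\lambda(hC)^q=\{1+o(1)\}\{c_1t^{1-2q}h^qb(C)^q+c_2h^{-dq/2}\}$$
uniformly in $h$ and in $C$ of volume one. Minimize over $h$, and take $t$ small. ∎

Let $f_d$ be given by Lemma 5.4 with $\eta=1/d$ and $N_0(y)^q=\sum|y_j|^q$. Put $\beta(C)=d^{-1/q}b(C)$.

The $N_0$-ball $B_d$ of volume one has radius
$$\frac{\Gamma(1+d/q)^{1/d}}{2\Gamma(1+1/q)}\sim m_qd^{1/q}.$$
Hence $\beta(B_d)\le m_q+o(1)$. Also $\lambda_0\le\inf_h\lambda(hB_d)$, and $\lambda_{\rm lat}/\lambda_0\to1$ by (2.2). Therefore, uniformly over tiles $T$ of volume one,
$$\frac{\lambda_T}{\lambda_{\rm lat}}\ge\{1-o(1)\}\Big\{\inf_{|\det A|=1}\frac{\beta(AT)}{m_q}\Big\}^{d/(d+2)}.\tag{5.11}$$
Theorem 3.1 supplies the required upper bounds, since $\lambda_{\rm lat}\ge\lambda_0$. It remains to bound $\beta(AT)$ from below.

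(i) *Cubes.* We use an inequality of Latała and Oleszkiewicz [9]: if $Y$ is uniform on $Q$ and $1\le q\le2$, then
$$(E|\langle a,Y\rangle|^q)^{1/q}\ge\zeta_q|a|/\sqrt{12}\qquad\text{for all }a\in\mathbb R^d.$$
If $A$ has rows $a_j$ and $|\det A|=1$, then $\prod|a_j|\ge1$ by Hadamard's inequality. So $d^{-1}\sum|a_j|^q\ge1$, and
$$\beta(AQ)\ge\zeta_q/\sqrt{12}=\kappa_qm_q.$$
With (5.11) this proves the first limit.

(ii) *Round tiles.* Normalize $T_d$ to have volume one, with $Y$ uniform on $T_d$, of mean zero and covariance $G(T_d)I$. Put $\sigma^2=1/(2\pi e)$, and let $\mathbf Z=(Z_1,\dots,Z_d)$ be standard Normal. The relative entropy of $Y$ with respect to $\sigma\mathbf Z$ is
$$\Delta_d=\tfrac d2\{2\pi eG(T_d)-1\}=o(d).$$
For $\theta>0$, the variational inequality for relative entropy gives
$$-\theta d\,\beta(AT_d)^q\le\Delta_d+\log E\exp\{-\theta N_0(\sigma A\mathbf Z)^q\}.\tag{5.12}$$

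Write $A=BO$, with $B$ lower triangular and $O$ orthogonal. Then $A\mathbf Z$ is distributed as $B\mathbf Z$, and $\sum\log|B_{jj}|=0$. The function $a\mapsto E\exp(-\theta|a+cZ|^q)$ is greatest at $a=0$, being a convolution of symmetric unimodal functions. Integrate out $Z_d,Z_{d-1},\dots,Z_1$ in turn. This bounds the logarithm in (5.12) by $\sum_j\psi(\log|B_{jj}|)$, where
$$\psi(t)=\log E\exp(-\theta\sigma^qe^{qt}|Z|^q).$$

The variable $\log|Z|$ has a log-concave density, and marginals of log-concave functions are log-concave [15]. So $\psi$ is concave, and the sum is at most $d\psi(0)$. Uniformly in $A$ with $|\det A|=1$, we obtain
$$\beta(AT_d)^q\ge-\theta^{-1}\log E\exp(-\theta\sigma^q|Z|^q)-\Delta_d/(\theta d).$$
Let $d\to\infty$ and then $\theta\to0$. This gives
$$\liminf_{d\to\infty}\ \inf_{|\det A|=1}\beta(AT_d)\ge\sigma\zeta_q=\alpha_qm_q,$$
and (5.11) yields the second limit. ∎

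### Proof of Theorem 4.1

(a) For standard Normal $f$, the function $F_v$ is strictly increasing in $|y|$ and depends on nothing else. So $V(L,F_v)$ is the Euclidean Voronoi cell, which is convex. Example 2.3 gives the first assertion.

By (5.1) and continuity, the infimum defining $\lambda_T$ is attained at some $A$. If $\lambda_T=\lambda_{\rm lat}$, then $AT$ is optimal for its lattice. The uniqueness in Example 2.3 gives the second assertion.

(b) We first construct a norm whose bisectors contain no flat piece.

(i) *A norm without reflections.* Let $a_1,\dots,a_d$ be the coordinate vectors, let $a_{d+1}=(2,3,\dots,d+1)$, and put
$$M_t(y)^q=\sum_{j=1}^{d+1}\big(\langle a_j,y\rangle^2+t|y|^2\big)^{q/2},\qquad t\ge0.$$
As $q<2$, the function $M_0^q$ fails to be smooth exactly on the hyperplanes $a_j^\perp$. Near a point lying on only one of them, it is $|\langle a_j,y\rangle|^q$ plus a smooth function. Thus $M_0$ determines the set $\{\pm a_j\}$, and the transpose of any linear isometry of $M_0$ permutes this set.

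Up to a scalar, the $a_j$ satisfy just one linear relation, and its coefficients have distinct nonzero absolute values. So the only linear isometries of $M_0$ are $\pm I$.

By a *reflection* we mean a linear involution whose fixed space is a hyperplane. It has trace $d-2$. If $M_t$ were invariant under a reflection for a sequence $t\to0$, those reflections would be bounded. A limit point would be an isometry of $M_0$ with trace $d-2\ne\pm d$, which is impossible. Fix $t>0$ such that $N_0=M_t$ is invariant under no reflection.

(ii) *Its bisectors.* The function $N_0^q$ is real-analytic away from the origin, and strictly convex on every line missing the origin. Fix $z\ne0$. The bisector $\{y:N_0(y)=N_0(y-z)\}$ meets each line parallel to $z$ at most once, and meets $\mathbb Rz$ only at $z/2$. In particular it is a null set.

Suppose the bisector contains a relatively open subset of an affine hyperplane $W$. By analytic continuation it contains a component of $W\setminus\{0,z\}$. The bisector is closed and contains neither $0$ nor $z$, so this component is all of $W$.

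Then $W$ is not parallel to $z$, and so passes through $z/2$. For $y$ in the linear hyperplane $W-z/2$ we have $N_0(y+z/2)=N_0(y-z/2)$. By homogeneity, $N_0(y+rz)=N_0(y-rz)$ for all real $r$. This makes $N_0$ invariant under a reflection, contrary to (i).

(iii) *A gap for convex tiles.* Define $b$ using $N_0$, and consider tiles with volume one and centroid zero. The infimum of $b$ over convex tiles of this kind is attained. Indeed, a bound on $b$ bounds the diameter of a convex body. A convex body of volume one and bounded diameter contains a ball of fixed radius. The selection theorems of Blaschke and Mahler [7] therefore apply to a minimizing sequence of tiles and to their lattices. The limit is a lattice packing of density one, hence a tiling.

Let $P$ be a closed minimizer, with lattice $L$. Suppose $P$ also minimized $b$ among all tiles of volume one. By Example 2.3 it would equal $V(L,N_0^q)$ almost everywhere, and so would be contained in that closed set.

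A convex tile is a polytope [7]. Hence some $P\cap(P+z)$, with $z\in L\setminus\{0\}$, contains a relatively open subset of a hyperplane. This subset would lie in a bisector, contrary to (ii). Thus the minimum of $b$ over convex tiles of volume one strictly exceeds its infimum over all tiles of volume one.

(iv) *Transfer to a density.* The $q$th power of any Euclidean norm has the form $\int|\langle u,y\rangle|^qd\nu(u)$ for a finite measure $\nu$ on the sphere. So does $N_0^q$, being a sum of such powers. Discretizing $\nu$, we approximate $N_0$ by norms of the type in Lemma 5.4, with arbitrarily small relative error. The gap in (iii) survives a close enough approximation. Lemma 5.4, with $\eta$ small, then provides the required mixture.

Finally, linear images of convex tiles are convex. So (a) and (b) imply the last assertion of the theorem. ∎

### Proof of Theorem 4.2

Take $P$ and $T$ to have area one and centroid zero. The polar of $P$ is a symmetric polygon with $2k\le6$ sides, and so is a sum of $k$ segments $[-a_j,a_j]$. The norm with unit ball $P$ is therefore
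$$N_0(y)=\sum_{j=1}^k|\langle a_j,y\rangle|.$$
Since $P$ is a sublevel set of $N_0$, it is the unique minimizer of $\int_CN_0$ among sets of area one, up to null sets.

The infimum of $b(AT)$ over $|\det A|=1$ is attained, because $A\mapsto EN_0(AY)$ is a norm on matrices when $Y$ is uniform on $T$. No set $AT$ equals $P$ almost everywhere, so this infimum exceeds $b(P)$. Lemma 5.4, with $\eta$ small, gives a mixture of $k+1\le4$ Normal densities for which $\lambda_P<\lambda_T$. ∎
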